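# THE NUMBER OF TERMS IN STRONGLY CONSISTENT ORTHOGONAL SERIES ESTIMATES OF $\int f^2$ FOR POLYNOMIALLY MIXING AND FOR INDEPENDENT VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional $\Delta(f)=\int f^2$ can be estimated by a $U$-statistic built from the first $q(n)$ functions of a uniformly bounded complete orthonormal system. We ask how fast a nondecreasing $q(n)\to\infty$ may grow if the estimate is to converge with probability one for every square integrable density. For stationary strong mixing sequences with $\alpha(k)=O(k^{-a})$, $a>1$, and with pairs close in time removed by a smooth window, it is sufficient that $\sum q(n)^{1+a}n^{-1-2a}<\infty$. For the trigonometric system this is also necessary, even among reversible Markov chains. For independent observations and the ordinary $U$-statistic, it is sufficient that $\sum n^{-1}\exp\{-\varepsilon n^2/q(n)\}<\infty$ for every $\varepsilon>0$. For the trigonometric system and $q(n)=o(n^2)$ this is again necessary.

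AMS subject classification: Primary 62G05; Secondary 60F15, 60G10.

Key words and phrases: Quadratic functional, orthogonal series, $U$-statistics, strong mixing, strong consistency.

## 1. Introduction

Let $\{\phi_j\}_{j\ge1}$ be a uniformly bounded complete orthonormal system on an interval. Let $f$ be a square integrable probability density with coefficients $\theta_j=\int f\phi_j$. Put

$$K_q(x,y)=\sum_{j\le q}\phi_j(x)\phi_j(y),\qquad \Delta_q=\sum_{j\le q}\theta_j^2,$$

so that $\Delta_q\uparrow\Delta(f)=\int f^2$. The trigonometric system is $1,\sqrt2\cos2\pi x,\sqrt2\sin2\pi x,\dots$ on $[0,1]$.

DEFINITION 1.1. The mixing numbers of a strictly stationary sequence $\{X_i\}$ are $\alpha(k)=\sup|\mathrm P(AB)-\mathrm P(A)\mathrm P(B)|$, where $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge k)$.

Suppose that the $X_i$ have marginal density $f$. Schüler and Wolff [14] estimated $\Delta(f)$ by $\int\hat f^2$, where $\hat f$ is the orthogonal series estimate with $q=q(n)$ terms. Ahmad [1] studied convergence with probability one (w.p. 1) of this estimate and of $\int\hat f\,dF_n$ under strong mixing, asking only that $f$ be square integrable. Both estimates equal $n^{-2}\sum_{i,l}K_q(X_i,X_l)$. His condition implies $q(n)=o(n^{1/2})$, and for independent variables it reads $\sum\exp\{-\varepsilon n/q(n)^2\}<\infty$.

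Later work showed that rough densities call for values of $q$ between $n$ and $n^2$; see Bickel and Ritov [2] and Laurent [11]. The terms with $i=l$ must then be removed, which gives

$$U_{n,q}=\binom n2^{-1}\sum_{i<l\le n}K_q(X_i,X_l).\tag{1.1}$$

Rates and limit laws for related estimates under dependence, with further conditions on $f$, are given in [3], [9] and [13]. Giné and Mason [7] give almost sure results for kernel estimates from independent data, and Latała and Zinn [10] characterize the strong law for a $U$-statistic with a fixed kernel. We know of no exact condition on $q(n)$ for strong consistency over all square integrable densities.

Under dependence, neighbouring observations may coincide, so pairs close in time must also be removed.

DEFINITION 1.2. A window is a twice continuously differentiable function $W\ge0$, not identically zero, with compact support in $\{(s,t):0<s<t<1\}$. For large $n$ the corresponding estimate is

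$$\hat\Delta_{n,q}=\frac{\sum_{i,l}W(i/n,l/n)K_q(X_i,X_l)}{\sum_{i,l}W(i/n,l/n)}.\tag{1.2}$$

Throughout, $q(n)$ is nondecreasing and tends to infinity. We assume no smoothness or boundedness of $f$, and no existence of joint densities.

Section 2 contains four lemmas. In Section 3 we take $\alpha(k)=O(k^{-a})$, $a>1$, and prove that (1.2) is strongly consistent if

$$\sum_{n=1}^\infty\frac{q(n)^{1+a}}{n^{1+2a}}<\infty.\tag{1.3}$$

For the trigonometric system (1.3) is necessary as well, so the critical power of $n$ is $2a/(1+a)$. The obstruction comes from two rare runs of repeated values, which interact through the tail of the Dirichlet kernel. In Section 4 we treat (1.1) for independent variables. There the sufficient condition is

$$\sum_{n=1}^\infty n^{-1}\exp\{-\varepsilon n^2/q(n)\}<\infty\quad\text{for every }\varepsilon>0,\tag{1.4}$$

and it is necessary for the trigonometric system when $q(n)=o(n^2)$.

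## 2. Basic lemmas

Positive constants $C,c$ may depend on the system, the window and the law of $\{X_i\}$. For a finite set $J$ of indices write $\langle x,y\rangle_J=\sum_{j\in J}x_jy_j$, $|x|_J^2=\langle x,x\rangle_J$ and $K_J(x,y)=\sum_{j\in J}\phi_j(x)\phi_j(y)$. A subscript $q$ stands for $J=[1,q]$. Let $Y_i=(\phi_j(X_i)-\theta_j)_j$. For a set $B$, let $Y_i^B$ be the vector $(\phi_j(X_i)1_B(X_i))_j$ minus its mean.

We use the following inequality of Merlevède, Peligrad and Utev [12]. Let $V,V'$ be bounded random vectors in a Hilbert space whose $\sigma$-fields have mixing coefficient $\alpha$. Let $V^*,V'^*$ be the decreasing rearrangements of $|V|,|V'|$ on $(0,1)$. Then, with an absolute constant $C_0$,

$$|\mathrm E\langle V,V'\rangle-\langle\mathrm EV,\mathrm EV'\rangle|\le C_0\int_0^\alpha V^*(u)V'^*(u)\,du.\tag{2.1}$$

The first lemma is a strong mixing version of an inequality of Viennet [15] for absolutely regular sequences. Its proof is the minimax argument familiar from Pietsch's factorization theorem.

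LEMMA 2.1. *Let $\alpha(k)=O(k^{-a})$, $a>1$. There is a measurable function $b\ge1$ such that*

$$\int_{b>t}bf\le Ct^{1-a}\qquad(t>0),\tag{2.2}$$

*and, for every bounded $g$ and every interval of times $I$,*

$$\operatorname{Var}\sum_{i\in I}g(X_i)\le C|I|\int g^2bf.\tag{2.3}$$

PROOF. Fix $k\ge1$. The set $\mathcal B=\{\beta:0\le\beta\le1,\ \int\beta f\le\alpha(k)\}$ is convex and weak\* compact in $L^\infty(f\,dx)$. For bounded $g_1,\dots,g_m$, apply (2.1) to $(g_r(X_0))_r$ and $(\pm g_r(X_k))_r$ with suitable signs. This gives

$$\sum_r|\operatorname{Cov}(g_r(X_0),g_r(X_k))|\le C_0\max_{\beta\in\mathcal B}\sum_r\int g_r^2\beta f.$$

Thus every convex combination of the continuous affine functions

$$\beta\mapsto C_0\int g^2\beta f-|\operatorname{Cov}(g(X_0),g(X_k))|$$

has a nonnegative maximum on $\mathcal B$. By the minimax theorem and compactness, all these functions are nonnegative at a single point $b_k\in\mathcal B$.

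The function $b=1+\sum_kb_k$ therefore satisfies (2.3). For integers $t\ge1$ we have $b\le t+\sum_{k\ge t}b_k$, whence $b1_{\{b>2t\}}\le2\sum_{k\ge t}b_k$. Together with $\int bf<\infty$, this gives (2.2). ∎

LEMMA 2.2. *The integral operator with kernel $K_J^2$ has norm at most $C|J|$ on every $L^p$. For $g,g'\ge0$,*

$$\iint K_J^2(x,y)g(x)g'(y)\,dx\,dy\le C\min\{|J|\,\|g\|_2,\ |J|^{3/2}\|g\|_1\}\,\|g'\|_2.\tag{2.4}$$

PROOF. We have $\int K_J^2(x,y)\,dy=K_J(x,x)\le C|J|$, so Schur's test gives the norm bound and the first bound in (2.4). Since $|K_J|\le C|J|$, also $\|K_J^2(x,\cdot)\|_2\le C|J|^{3/2}$. This gives the second. ∎

Next we recall the Rademacher–Menshov decomposition. Given $Q\ge1$ and a power of two $d\le Q$, let $\mathcal D_d$ consist of the integer intervals $(rd,(r+1)d]$ contained in $[1,Q]$. Every $[1,q]$ with $q\le Q$ is a disjoint union of such intervals of distinct lengths. Hence, for random elements $z_j$ of a normed space and $z_J=\sum_{j\in J}z_j$,

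$$\Big(\mathrm E\max_{q\le Q}\|z_{[1,q]}\|^2\Big)^{1/2}\le\sum_d\Big(\sum_{J\in\mathcal D_d}\mathrm E\|z_J\|^2\Big)^{1/2}.\tag{2.5}$$

Call a positive sequence $t_k$ lacunary if $\liminf t_{k+1}/t_k>1$. For such a sequence and $p>0$, uniformly in $x>0$,

$$\sum_k\min(x/t_k,\,t_k/x)^p\le C.\tag{2.6}$$

LEMMA 2.3. *If $\mathrm E\|z_J\|^2\le C(|J|/Q)^{1/2}|\theta|_J^2$ for all intervals $J\subset[1,Q]$, then*

$$\mathrm E\max_{q\le Q}\|z_{[1,q]}\|^2\le C\eta(Q),\qquad\eta(Q)=\sum_{j\le Q}(j/Q)^{1/4}\theta_j^2.$$

*Moreover $\sum_k\eta(Q_k)<\infty$ when $Q_k$ is lacunary.*

PROOF. Apply (2.5) separately within each $F_r=(2^{r-1},2^r]\cap[1,Q]$, $1\le 2^r<2Q$. The $L^2$ norm of the maximum is then at most $C\sum_r(2^r/Q)^{1/4}|\theta|_{F_r}$. The Cauchy–Schwarz inequality gives the first assertion, and (2.6) gives the second. ∎

The last lemma says that functions of one variable cannot cancel the tail of the Dirichlet kernel.

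LEMMA 2.4. *For the trigonometric system there are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. Let $x,y$ be independent and uniform on an interval of length $h\le1/2$, and let $C_1/h\le H\le q/C_1$. Then for all measurable $g_1,g_2$,*

$$\mathrm P\big[|K_q(x,y)+g_1(x)+g_2(y)|>H\big]\ge c_1/(Hh).$$

PROOF. Write $F(x,y)$ for the sum and $p$ for the probability. For $|z|\le1/2$ we have $K_q(x,x+z)=\sin(\pi qz)/\sin(\pi z)+O(1)$. Let

$$Z=\{z\in(0,1/(40H)]:|\sin\pi qz|\ge1/2\}.$$

If $C_1$ is large, then $|Z|\ge c/H$, $|K_q(x,x+z)|\ge6H$ for $z\in Z$, and $\mathrm P[|K_q(x,y)|>H/2]\le1/24$.

Choose $x_1$ uniformly in the left half of the interval and $z$ uniformly in $Z$, and put $y_1=x_1+z$. Choose $x_2,y_2$ uniformly in the interval. All four choices are independent. Each of the pairs $(x_1,y_2)$, $(x_2,y_1)$, $(x_2,y_2)$ has density at most twice that of $(x,y)$. The mixed difference

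$$F(x_1,y_1)-F(x_1,y_2)-F(x_2,y_1)+F(x_2,y_2)$$

does not involve $g_1,g_2$, and so it exceeds $4H$ in modulus with probability at least $3/4$. Hence $\mathrm P[|F(x_1,y_1)|>H]\ge3/4-6p$.

If $p\ge1/24$ we are done. Otherwise the last probability is at least $1/2$. Since $(x_1,y_1)$ is uniform on a subset of the square of relative measure $|Z|/(2h)$, we get $p\ge|Z|/(4h)$. ∎

## 3. Strong consistency of $\hat\Delta_{n,q}$ for mixing variables

The first theorem is uniform in the number of terms, so it also covers a number chosen from the data.

THEOREM 3.1. *Let $\alpha(k)=O(k^{-a})$, $a>1$, and let $f\in L^2$. If* (1.3) *holds, then for every uniformly bounded complete orthonormal system and every window,*

$$\max_{q\le q(n)}|\hat\Delta_{n,q}-\Delta_q|\to0\quad\text{w.p. }1.$$

*In particular $\hat\Delta_{n,q(n)}\to\Delta(f)$ w.p.* 1.

PROOF. We treat $n\in(N,2N]$ together, where $N=2^k$, and usually omit the index $k$. Put

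$$\sigma^2=\sum_{l\ge0}2^{-|k-l|}\,q(2^{l+1})^{1+a}\,2^{-2al},\qquad Q=(\sigma^2N^{2a})^{1/(1+a)},\qquad T=N/\sqrt Q.$$

By (1.3) and monotonicity, $\sum_k\sigma_k^2<\infty$. Also

$$q(2N)\le Q\le CN^{2a/(1+a)},\qquad\sqrt Q\,T^{-a}=\sigma.\tag{3.1}$$

Since $1/2\le\sigma_{k+1}^2/\sigma_k^2\le2$, both $Q_k$ and $T_k$ are lacunary. Take $b$ from Lemma 2.1 and put $\delta^2=T^{-1}\int_{b\le T}bf^2$. Then $\sum_k\delta_k^2<\infty$ by (2.6), and

$$\|bf1_{\{b\le vT\}}\|_2\le v^{1/2}T\delta\qquad(0<v\le1).\tag{3.2}$$

For an interval $I\subset[1,2N]$ let $S(I)=N^{-1}\sum_{i\in I}Y_i$. Define $S^-(I)$ and $S^+(I)$ in the same way from $Y_i^{\{b\le T\}}$ and $Y_i^{\{b>T\}}$, so that $S=S^-+S^+$. Let $I,I'$ be two such intervals at distance at least $cN$. We first bound, uniformly in $I$ and $I'$, the maximum over $q\le Q$ of the modulus of

$$\begin{aligned}Z_q(I,I')&=N^{-2}\sum_{i\in I,\,l\in I'}\{K_q(X_i,X_l)-\Delta_q\}\\&=\frac{|I'|}N\langle\theta,S(I)\rangle_q+\frac{|I|}N\langle\theta,S(I')\rangle_q+\langle S(I),S(I')\rangle_q.\end{aligned}$$

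For $J\subset[1,Q]$ write $u=|J|/Q$.

*The linear terms.* The function $f_J=\sum_{j\in J}\theta_j\phi_j$ satisfies $\|f_J\|_\infty\le C|J|^{1/2}|\theta|_J$. Apply (2.3) and split the integral at $b=T$. By (2.2) and (3.1),

$$\mathrm E\langle\theta,S(I)\rangle_J^2\le\frac CN\big\{\|f_J\|_\infty|\theta|_J\,T\|f\|_2+\|f_J\|_\infty^2T^{1-a}\big\}\le C(u^{1/2}+u\sigma)|\theta|_J^2.$$

Lemma 2.3 gives

$$\mathrm E\max_{q\le Q}\langle\theta,S(I)\rangle_q^2\le C\eta(Q).\tag{3.3}$$

*The terms containing $S^-$.* The quadratic term is the sum of the inner products of the three pairs

$$(S(I),S^-(I')),\qquad(S^-(I),S^+(I')),\qquad(S^+(I),S^+(I')).$$

Let $(V,V')$ be one of the first two, and let $\mathrm E_0$ denote expectation when $V$ and $V'$ are made independent. Applying (2.3) first to one sum and then to the other, we get

$$\mathrm E_0\langle V,V'\rangle_J^2\le\frac C{N^2}\iint K_J^2(x,y)\,(bf)(x)\,(bf1_{\{b\le T\}})(y)\,dx\,dy.$$

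Split the integral at $b(x)=vT$, where $v=u^{1/(2a)}$. Use the first bound in (2.4) below this level and the second above it. By (3.2) and (2.2),

$$\mathrm E_0\langle V,V'\rangle_J^2\le\frac{CT\delta}{N^2}\big\{|J|v^{1/2}T\delta+|J|^{3/2}(vT)^{1-a}\big\}\le Cu^{1+1/(4a)}(\delta^2+\sigma\delta).\tag{3.4}$$

We now restore the dependence. Let $G_k$ be the event that the squared norms $|\cdot|_Q^2$ of $S(I)$, $S^-(I)$ and $S^+(I)$ are at most $QN^{-3/4}$ for all intervals $I\subset[1,2N]$. By (2.3) each has mean at most $CQ|I|/N^2$. Thus (2.5), applied to the time index, gives $\mathrm P(G_k^c)\le CN^{-1/4}\log^2N$.

Let $\chi$ and $\chi'$ be the indicators of $|V|_Q^2\le QN^{-3/4}$ and $|V'|_Q^2\le QN^{-3/4}$. Write $V_J$ for the restriction of $V$ to $J$. The vectors

$$\chi\,(V_J\otimes V_J)_{J\in\mathcal D_d},\qquad\chi'\,(V'_J\otimes V'_J)_{J\in\mathcal D_d}$$

have norms at most $QN^{-3/4}$. So by (2.1),

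$$\mathrm E\,\chi\chi'\sum_{J\in\mathcal D_d}\langle V,V'\rangle_J^2\le\sum_{J\in\mathcal D_d}\mathrm E_0\langle V,V'\rangle_J^2+CN^{-a}Q^2N^{-3/2}.$$

The last term is at most $CN^{-1/2}$, by (3.1) and $4a\le(1+a)^2$. There are at most $1/u$ intervals in $\mathcal D_d$, so (3.4) and (2.5) yield

$$\mathrm E\,\chi\chi'\max_{q\le Q}\langle V,V'\rangle_q^2\le C(\delta^2+\sigma\delta+N^{-1/2}\log^2N).\tag{3.5}$$

*The remaining term.* Let $p=\mathrm P[b(X_0)>T]\le CT^{-a}$. Every coordinate of $S^+(I)$ is bounded in modulus by $C(p+N^{-1}\#\{i\in I:b(X_i)>T\})$. Therefore

$$\mathrm E\max_{q\le Q}|\langle S^+(I),S^+(I')\rangle_q|\le CQ(p^2+N^{-a})\le C(\sigma^2+N^{-c}),\tag{3.6}$$

where we used $2a/(1+a)<a$.

By (3.3), (3.5) and (3.6), there is a summable sequence $\varepsilon_k$, not depending on $I,I'$, and there are nonnegative variables $Z',Z''$ such that

$$\max_{q\le Q}|Z_q(I,I')|\le Z'+Z''\ \text{ on }G_k,\qquad\mathrm EZ'^2+\mathrm EZ''\le\varepsilon_k.\tag{3.7}$$

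*The window.* Choose $\rho>0$ so that $W$ vanishes where $t-s<\rho$. For $n\in(N,2N]$ the functions $W(sN/n,tN/n)$ vanish there too, and they have uniformly bounded derivatives up to order two. A fixed finite smooth partition of unity splits them into pieces $w_n$ supported in squares $[s_0,s_1]\times[t_0,t_1]$ with $t_0-s_1\ge\rho/2$.

Let $I_s$ and $I'_t$ be the parts of $(s_0N,sN]$ and $(t_0N,tN]$ in $[1,2N]$. Integration by parts gives

$$N^{-2}\sum_{i,l}w_n(i/N,l/N)\{K_q(X_i,X_l)-\Delta_q\}=\int_{s_0}^{s_1}\!\!\int_{t_0}^{t_1}\frac{\partial^2w_n}{\partial s\,\partial t}\,Z_q(I_s,I'_t)\,dt\,ds.$$

The denominator in (1.2) is at least $cN^2$. Hence the maximum of $|\hat\Delta_{n,q}-\Delta_q|$ over $N<n\le2N$ and $q\le Q$ is bounded by a fixed number of integrals $C\iint\max_q|Z_q(I_s,I'_t)|\,dt\,ds$. By (3.7) and the inequalities of Jensen and Markov, it exceeds $\varepsilon\in(0,1)$ with probability at most $\mathrm P(G_k^c)+C\varepsilon^{-2}\varepsilon_k$. The Borel–Cantelli lemma completes the proof. ∎

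The converse uses a chain of the type employed by Doukhan, Massart and Rio [4] for the central limit theorem.

THEOREM 3.2. *Take the trigonometric system and any window. Let $a>0$, and suppose that the series* (1.3) *diverges. Then there is a stationary reversible Markov chain with a marginal density $f\in L^2[0,1]$ and $\alpha(k)=O(k^{-a})$ for which*

$$\limsup_{n\to\infty}|\hat\Delta_{n,q(n)}|=\infty\quad\text{w.p. }1.$$

PROOF. Choose $s_0,t_0,\rho>0$ with $t_0>s_0+2\rho$ such that $W$ is positive on $[s_0,s_0+2\rho]\times[t_0,t_0+2\rho]$. For large $n$, the normalized weight in (1.2) of a pair with $(i/n,l/n)$ in this square is at least $c_0/n^2$, where $c_0\in(0,1]$ depends only on $W$. Fix an integer $B\ge2/s_0$, and put $n_k=B^k$ and $q_k=q(n_k)$. By monotonicity, $\sum q_k^{1+a}n_k^{-2a}=\infty$.

*Choice of parameters.* Let $L_k$ be the least power of two which is at least $\max(n_k/\sqrt{q_k},\,n_k^{1/(1+a)})$, and put $\tau_k=n_kL_k^{-1-a}\le1$. Then $\tau_k^2\ge c\min(1,q_k^{1+a}n_k^{-2a})$, so $\sum\tau_k^2=\infty$.

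Each value of $L_k$ occurs finitely often, and among the indices sharing it $\tau_k$ is proportional to $B^k$. Keep only the largest of these indices, and then delete the indices with $\tau_k<1/k$. On the remaining set $\mathcal K$ we still have $\sum\tau_k^2=\infty$, the $L_k$ are distinct, and $L_k\le(kn_k)^{1/(1+a)}$.

We proceed in stages $r=1,2,\dots$. Let $\Lambda_r$ be a power of two with $\Lambda_r^2\ge C_1rB^{2r^3}/c_0$. At stage $r$, for $k\in\mathcal K$ and $k\le l<k+r^3$, put

$$T_k=\Lambda_rL_k,\qquad H_{kl}=\frac{r\,n_l^2}{c_0T_k^2},\qquad h_k=\frac{C_1}{H_{kk}},\qquad e_k=\frac{T_k^{-2a}}{h_k}.$$

Since $q_l\ge q_k\ge n_k^2/L_k^2$ and $\Lambda_r\ge B^{r^3}$,

$$C_1/h_k\le H_{kl}\le q_l/C_1,\qquad n_lT_k^{-1-a}\le1.\tag{3.8}$$

Also $e_k=r(c_0C_1)^{-1}\Lambda_r^{-2-2a}\tau_k^2\le r^{-2}$. For fixed $r$ the sum of the $e_k$ diverges on some residue class modulo $r^3$. We can therefore choose a finite set $\mathcal K_r\subset\mathcal K$ in that class, as far out as we please, with

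$$r^{-2}\le\sum_{k\in\mathcal K_r}e_k\le2r^{-2}.\tag{3.9}$$

Choose it so far out that its indices lie beyond all earlier ranges of $l$, its numbers $T_k$ exceed all earlier ones, $2T_k\le\rho n_k$, and $\sum_{k\in\mathcal K_r}(h_k+T_k^{-a})\le2^{-r-1}$. The ranges $[k,k+r^3)$ are then disjoint, and the $T_k$ are distinct powers of two.

*The chain.* Take disjoint intervals $A_k\subset[0,1]$ of lengths $h_k$, for $k\in\bigcup\mathcal K_r$, and let $A_0$ be the complement of their union. On $A_k$ put $f=T_k^{-a}/h_k$ and $b=T_k$. On $A_0$ put $b=1$, and let $f$ be the constant that makes $\int f=1$. Then $\int f^2\le4+\sum e_k<\infty$ and $1/2\le\int f/b\le1$.

Let $\xi_i$ be independent and uniform on $[0,1]$. If $\xi_i\le1/b(X_{i-1})$, the chain is refreshed: $X_i$ is an independent proposal from the density proportional to $f/b$. Otherwise $X_i=X_{i-1}$. This chain is reversible with respect to $f$, and we take it stationary.

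To bound $\alpha(m)$, run a second copy $X'$ from an independent stationary starting point at time $0$, with the same $\xi_i$ and the same proposals. The copies agree after their first common refreshment. Before it, $M_i=\max\{b(X_i),b(X_i')\}$ is nondecreasing and $\xi_i>1/M_{i-1}$.

Suppose there is no common refreshment up to time $m$, and $M_m=T$. Then $\xi_1,\dots,\xi_m>1/T$, and one of the two starting points or $m$ proposals has $b=T$. These two events are independent. Summing over powers of two, we get

$$\alpha(m)\le C\sum_T(1+m/T)T^{-a}e^{-m/T}\le Cm^{-a}.$$

*Divergence.* Call the stretch from one refreshment to the next a run. The runs after a refreshment are independent and identically distributed. Their lengths have finite mean and equal $1$ with positive probability. By the renewal theorem, given a refreshment, the probability of another at any specified later time is at least some $c>0$.

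Fix $k\in\mathcal K_r$ and $l\in[k,k+r^3)$ with $r$ large, and write $n=n_l$, $T=T_k$. Call a run good if its value lies in $A_k$ and its length lies in $[T,2T]$. A run is good with probability between $cT^{-1-a}$ and $2T^{-1-a}$.

Consider an interval of $\rho n$ times following a refreshment. The expected number of good runs starting in it is at least $cnT^{-1-a}$. Given the first of them, the expected number of further ones is at most $2$, by (3.8). So a good run starts in the interval with probability at least $cnT^{-1-a}$.

Condition on $\mathcal F_{l-1}=\sigma(X_i:i\le n_{l-1})$. Since $\mathrm P[b(X_0)>t]\le Ct^{-a}$, w.p. 1 we have $b(X_{n_{l-1}})\le s_0n/4$ for all large $l$. In that case a refreshment occurs in $(n_{l-1},s_0n]$ with conditional probability at least $1/2$. Now apply the preceding paragraph twice. With conditional probability at least $c(nT^{-1-a})^2$, good runs start in both $(s_0n,(s_0+\rho)n]$ and $(t_0n,(t_0+\rho)n]$.

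Let $x$ and $y$ be the values of the first good runs in these two intervals. Condition further on the lengths of all runs, on the sets $A_j$ in which they lie, and on all values except these two. Then $x,y$ are independent and uniform on $A_k$, and

$$\hat\Delta_{n,q_l}=\kappa\{K_{q_l}(x,y)+g_1(x)+g_2(y)\},\qquad\kappa\ge c_0T^2/n^2,$$

where $\kappa,g_1,g_2$ are fixed by the conditioning. Since $\kappa H_{kl}\ge r$, Lemma 2.4 and (3.8) give, w.p. 1 for all large such $l$,

$$\mathrm P\big[|\hat\Delta_{n_l,q_l}|>r\mid\mathcal F_{l-1}\big]\ge\frac{c(nT^{-1-a})^2}{H_{kl}h_k}\ge\frac{c\,e_k}r.$$

The same lower bound holds for each of the $r^3$ values of $l$. By (3.9), each large stage therefore contributes at least $c$ to the sum of these conditional probabilities. By Lévy's conditional Borel–Cantelli lemma, infinitely many of the events occur w.p. 1. ∎

COROLLARY 3.1. *Take the trigonometric system, any window and $a>1$. Then $\hat\Delta_{n,q(n)}\to\Delta(f)$ w.p.* 1 *for every stationary sequence with $f\in L^2$ and $\alpha(k)=O(k^{-a})$ if and only if* (1.3) *holds. For $q(n)\asymp n^{2a/(1+a)}(\log n)^{-\beta}$ this means $\beta>1/(1+a)$.*

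PROOF. Combine Theorems 3.1 and 3.2. ∎

Remark 3.1. If $a>1$ and $q(n)=O(n^{2a/(1+a)})$, the estimate still converges in probability. To see this, take $Q=CN^{2a/(1+a)}$ in the proof of Theorem 3.1. Then $\sigma$ is constant, and the bounds (3.3) and (3.5) tend to zero. In place of (3.6), let $A=\{b>T\}$. For $l-i\ge cN$ and $q\le Q$, the Cauchy–Schwarz inequality, (2.1) and (2.4) give

$$\big(\mathrm E|K_q(X_i,X_l)|1_A(X_i)1_A(X_l)\big)^2\le C(\sigma^2+QN^{-a})(\|f1_A\|_2^2+QN^{-a})\to0.$$

The same bound holds for an independent pair, which covers the centering terms. Thus at the critical power the trigonometric estimate is weakly consistent over the whole class but not strongly consistent.

Remark 3.2. The exponential inequality stated as Lemma 2.1 of [1] cannot be used here, since the chain above violates it. For $n=T_k$, the probability that $X_1,\dots,X_n$ all lie outside $A_0$ is at least $cn^{-a}$. With blocks of length about $\sqrt n$, that inequality would bound it by $2e^{-c\sqrt n}$.

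Remark 3.3. We have not proved that (1.3) is sufficient when $a\le1$, or when the window is discontinuous.

## 4. Strong consistency of $U_{n,q}$ for independent variables

The exponential inequality of Giné, Latała and Zinn [6], applied directly to (1.1), contains a term $\exp\{-c(n^2/q)^{1/2}\}$, which is too large for (1.4). We use instead the following form of Freedman's inequality [5], obtained by truncating the differences on one side. If $D_l$ are martingale differences whose conditional variances have sum $V$, then

$$\mathrm P\Big[\max_n\Big|\sum_{l\le n}D_l\Big|\ge z,\ V\le v,\ \max_l|D_l|\le M\Big]\le2\exp\Big\{-\frac{z^2}{2v+2Mz}\Big\}.\tag{4.1}$$

THEOREM 4.1. *Let the $X_i$ be independent with density $f\in L^2$. If* (1.4) *holds, in particular if $q(n)=o(n^2/\log\log n)$, then for every uniformly bounded complete orthonormal system,*

$$\max_{q\le q(n)}|U_{n,q}-\Delta_q|\to0\quad\text{w.p. }1.$$

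PROOF. Again let $N=2^k$ and $N<n\le2N$. Put

$$\lambda=\min_{l\ge0}\{4^l/q(2^{l+1})+|k-l|\},\qquad Q=N^2/\lambda,\qquad T=N\lambda^{-3/2}.$$

By (1.4), $\sum_ke^{-\varepsilon\lambda_k}<\infty$ for every $\varepsilon>0$. Hence $\lambda_k\to\infty$ and $\lambda_{k+1}/\lambda_k\to1$, so $Q_k$ and $T_k$ are lacunary. Also $Q\ge q(2N)$, and $T\le\sqrt Q\le N$ for large $k$. Let $g=f1_{\{f\le T\}}$. By (2.6), the numbers

$$\kappa_k=T\int_{f>T}f+T^{-1}\int g^3+T^{-2}\int g^4$$

are summable. Write $u=|J|/Q$ as before, and use the decomposition

$$U_{n,q}-\Delta_q=\frac2n\sum_{i\le n}\langle\theta,Y_i\rangle_q+\binom n2^{-1}\sum_{i<l\le n}\langle Y_i,Y_l\rangle_q.$$

By Doob's inequality,

$$\mathrm E\max_{n\le2N}\Big(N^{-1}\sum_{i\le n}\langle\theta,Y_i\rangle_J\Big)^2\le CN^{-1}\int f_J^2f\le Cu^{1/2}|\theta|_J^2.$$

Lemma 2.3, with the maximum over $n$ as the norm, disposes of the linear term.

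Put $Z_i=Y_i^{\{f\le T\}}$. Replacing $Y_i,Y_l$ by $Z_i,Z_l$ changes $N^{-2}\sum_{i<l\le n}\langle Y_i,Y_l\rangle_J$ by a martingale in $n$. By (2.4), the second moment of this martingale is at most

$$CN^{-2}|J|^{3/2}\int_{f>T}f\le Cu^{3/2}\kappa_k.$$

By Doob's inequality and (2.5), the replacement is negligible w.p. 1, uniformly in $n$ and $q$.

Now fix $J$, restrict all vectors to $J$, and put $D_l=\sum_{i<l}\langle Z_i,Z_l\rangle$ for $l\le2N$. Let $\Gamma$ be the covariance matrix of $Z_1$, and let $v_l=\langle Z_l,\Gamma Z_l\rangle$. We claim that for $p=2,3$,

$$\operatorname{tr}\Gamma^p\le C|J|\int g^p,\qquad\mathrm Ev_l^p\le C|J|^p\int g^{p+1}.\tag{4.2}$$

Indeed, $\Gamma$ is dominated by the matrix $G=(\int\phi_j\phi_{j'}g)$. The eigenvalues of $G$ are $\int\psi^2g$, for an orthonormal basis $\{\psi\}$ of the span of $\{\phi_j:j\in J\}$. Jensen's inequality gives $\operatorname{tr}G^p\le\int K_J(x,x)g^p(x)\,dx$, which proves the first bound. For the second, removing the centering gives

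$$\mathrm Ev_l^p\le C\int g(x)\Big(\int K_J^2(x,y)g(y)\,dy\Big)^pdx,$$

and Hölder's inequality and Lemma 2.2 apply.

Let $M=CQu^{1/4}$, with $C$ so large that $|\langle Z_i,Z_l\rangle|\le M$. Given $X_l$, the sum $D_l$ has independent centered terms and variance at most $2Nv_l$. Bennett's inequality gives $\mathrm P[|D_l|>3M\mid X_l]\le C(Nv_l/M^2)^3$. Since $N^4/Q^3=T^{-2}$, we obtain from (4.2)

$$\mathrm P\big[\max_l|D_l|>3M\big]\le Cu^{3/2}T^{-2}\int g^4\le Cu^{3/2}\kappa_k.\tag{4.3}$$

The conditional variance of $D_{l+1}$ is $\langle R_l,\Gamma R_l\rangle$, where $R_l=Z_1+\dots+Z_l$. Its mean is $l\operatorname{tr}\Gamma^2\le CNQu$. Its difference from its mean is a martingale in $l$, with second moment at most $C(N\mathrm Ev_1^2+N^2\operatorname{tr}\Gamma^4)$. Use Doob's inequality, (4.2) and $\operatorname{tr}\Gamma^4\le(\operatorname{tr}\Gamma^3)^{4/3}$. The sum $V$ of the conditional variances then satisfies

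$$\mathrm P\big[V>CN^2Qu^{1/8}\big]\le Cu^{7/4}N^{-1}\int g^3+Cu^{13/12}\Big(Q^{-1/2}\int g^3\Big)^{4/3}\le Cu^{13/12}\kappa_k.\tag{4.4}$$

For $0<\varepsilon<1$, (4.1), (4.3) and (4.4) give

$$\mathrm P\Big[\max_{n\le2N}\Big|\sum_{l\le n}D_l\Big|>\varepsilon N^2u^{1/32}\Big]\le2\exp\{-c\varepsilon^2\lambda u^{-1/16}\}+Cu^{13/12}\kappa_k.$$

Sum over $J\in\mathcal D_d$ and over $d$. The total is at most $C_\varepsilon e^{-c\varepsilon^2\lambda_k}+C\kappa_k$, which is summable in $k$. Outside these events, the dyadic decomposition of $[1,q]$ gives $|\sum_{i<l\le n}\langle Z_i,Z_l\rangle_q|\le C\varepsilon N^2$ for all $n\le2N$ and $q\le Q$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

For the converse the uniform density is enough. We use the mixture argument of Ingster [8] and of [2].

THEOREM 4.2. *Take the trigonometric system, and let the $X_i$ be independent and uniform on $[0,1]$. If $q(n)=o(n^2)$ and* (1.4) *fails, then $\limsup U_{n,q(n)}>1=\Delta(f)$ w.p.* 1.

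PROOF. Let $n=2^k$, $q=q(n)$ and $\lambda_k=n^2/q$, so that $\lambda_k\to\infty$. By monotonicity there is $\zeta\in(0,1)$ with $\sum_k\exp(-\zeta^4\lambda_k)=\infty$. Put

$$V_k=\sum_{n/2<i<l\le n}\{K_q(X_i,X_l)-1\},\qquad E_k=\{V_k>\zeta^2n^2/40\}.$$

For $d=\lfloor(q-1)/4\rfloor$ and $\omega\in\{-1,1\}^d$, let $f_\omega(x)=1+\zeta\omega_{\lceil dx\rceil}\sin2\pi dx$. Then $\|f_\omega-1\|_2^2=\zeta^2/2$ and $\|f_\omega'\|_2^2=(2\pi d)^2\zeta^2/2$. The first $q$ functions include all frequencies up to $2d$, so $\Delta_q(f_\omega)\ge1+3\zeta^2/8$. Under $f_\omega$ the variance of $V_k/n^2$ is $O(1/n+q/n^2)$, which tends to zero. Hence, for large $k$, the event $E_k$ has probability at least $1/2$ under every $f_\omega$.

Let $L$ be the likelihood ratio of the $n/2$ observations in $V_k$, averaged over $\omega$. With $\omega,\omega'$ independent and uniform,

$$\mathrm EL^2=\mathrm E\Big(1+\frac{\zeta^2}{2d}\sum_j\omega_j\omega_j'\Big)^{n/2}\le\exp\{n^2\zeta^4/(32d)\}\le\exp(\zeta^4\lambda_k).$$

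By the Cauchy–Schwarz inequality, $\mathrm P(E_k)\ge\frac14\exp(-\zeta^4\lambda_k)$. The $E_k$ are independent, so infinitely many occur w.p. 1.

Let $R_k=\binom n2(U_{n,q}-1)-V_k$. By orthogonality, on $E_k$,

$$\mathrm E[R_k^2\mid X_i,\ i>n/2]\le n^2q+n\Big\|\sum_{n/2<l\le n}\{K_q(\cdot,X_l)-1\}\Big\|_2^2\le C(n^2q+nV_k).$$

This is $o(V_k^2)$ uniformly on $E_k$. So on $E_k$ the conditional probability that $U_{n,q}-1\ge\zeta^2/40$ tends to one uniformly.

The event that $k$ is the largest index in $[k_0,k_1]$ for which $E_k$ occurs depends only on the $X_i$ with $i>2^{k-1}$. Sum over these disjoint events, and let $k_1\to\infty$ and then $k_0\to\infty$. It follows that $U_{n,q(n)}\ge1+\zeta^2/40$ infinitely often w.p. 1. ∎
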